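# EM-style Algorithms for *a posteriori* Optimization of Normal Mixtures: Existence and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ristad and Yianilos asked whether the *a posteriori* class probabilities of a normal mixture can be maximized in the manner of EM, by repeatedly reweighting the dataset. We give such an algorithm. It uses nonnegative weights and the unmodified M-step of EM, and it converges linearly to the global optimum on large samples from any density, under mild conditions.

We also determine how much data such an algorithm needs. For normal observations in $\mathbb R^d$ there is a sharp threshold at $e^{d/(2e)}$ observations. Above it, our algorithm succeeds on every labeling that is not exponentially ill conditioned. Below it, there are well conditioned labelings whose optimum no reweighting can reach. Finally, reweighting a large enough sample expresses *every* two-class classifier, again with threshold $e^{d/(2e)}$, while no finite dataset does so for three classes. This corrects a theorem of Ristad and Yianilos, and we also refute a conjecture of theirs.

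**Keywords:** *Expectation Maximization (EM), Normal Mixtures, Maximum Mutual Information (MMI), Data Reweighting, Sharp Thresholds.*

## 1 Introduction

A normal mixture $\sum_{c=1}^k m_cN_c(x)$ on $\mathbb R^d$ becomes a probabilistic classifier when each component is identified with a class. Given observations $S=\{s_1,\dots,s_n\}$ with labels $y_1,\dots,y_n$, the *a posteriori* or MMI problem is to maximize $\prod_i p(y_i|s_i)$.

The EM algorithm [6] treats the unlabeled problem by passing a table of nonnegative weights to an M-step, which returns weighted means and covariances. Ristad and Yianilos [19] call such weights *emphasis*, and ask for an algorithm that solves the MMI problem by varying them. They show that emphasis is expressive enough if the normalization is removed from the covariance formula, but give no algorithm. They also argue that *strict* emphasis, which keeps the normalization, misses some classifiers on every dataset. This leaves the question:

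> Can the *a posteriori* optimum be found by changing nothing but the weights passed to EM's own M-step?

Existing methods go outside this framework. Extended Baum–Welch [9, 16], the TM algorithm [8] and risk-based calibration [17] use signed combinations of statistics. Conditional EM [14] and the monotone algorithm of Heigold, Ney and Schlüter [11] maximize other auxiliary functions. The nonnegative updates of [20] are a heuristic for discrete models. Difficulties of reweighting for other learners are studied in [4, 12]. We know of no earlier global convergence theorem for strict emphasis, and no estimate of the sample size it requires.

Section 2 answers the question positively, with an algorithm whose convergence is theorem 1. Section 3 shows in theorem 2 that, for normal observations, this algorithm works as soon as any strict algorithm can, namely at $n=e^{d/(2e)+o(d)}$. These results concern the optimum of a given labeling. One may also ask:

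> When does strict emphasis of a single dataset express every classifier?

The answer depends on the number of classes. Theorem 3 of section 4 shows that large samples have this property when $k=2$, contrary to theorem 3 of [19]. Theorem 4 of section 5 shows that no dataset has it when $k\ge3$.

We end this introduction by fixing the setting. A *table* consists of $k$ probability vectors $\gamma_c$ on $S$, called its rows, and positive mixing weights $m_c$. It induces the mixture with

$$\mu_c=\sum_i\gamma_{ci}s_i,\qquad \Sigma_c=\sum_i\gamma_{ci}(s_i-\mu_c)(s_i-\mu_c)^t, \tag{1}$$

where each $\Sigma_c$ must be nonsingular. This is EM's M-step applied to the weights $m_c\gamma_{ci}$.

A *quadratic* is a polynomial of degree at most two. A *classifier* is a tuple $f=(f_1,\dots,f_k)$ of quadratics with sum zero, and its class probabilities are $p_f(c|x)\propto e^{f_c(x)}$. The classifier of a mixture is obtained by subtracting from the functions $\log(m_cN_c)$ their average. Every classifier arises from some normal mixture, since one may subtract a large multiple of $|x|^2$ from every $f_c$. A classifier is *expressible* if it arises from a table, and $S$ is *universal* if every classifier is expressible.

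The objective is the concave function
$$L(f)=\frac1n\sum_i\log p_f(y_i|s_i),$$
which satisfies $L\le0$ and $L(0)=-\log k$. We write $\varphi$ for the standard normal law and its density. The norm $\|h\|$ of a quadratic is its $L^2(\varphi)$ norm, and $\|f\|^2=\sum_c\|f_c\|^2$. A labeled dataset has *condition number at most* $Q\ge1$ if $L$ has a maximizer $f^*$ and

$$\|f-f^*\|^2\le Q\,\bigl(L(f^*)-L(f)\bigr)\qquad\text{whenever } L(f)\ge-\log k. \tag{2}$$

## 2 An Algorithm with EM's Own M-step

The degeneracy theorem of [19] says that narrow components near a single point can induce any classifier. Strict emphasis produces narrow components when nearly all weight lies on one observation. Small relative changes in the remaining weights then cause large changes in the classifier. Our plan is to reach the optimum before those weights have moved far enough to cause trouble.

Fix an observation $a$, the *anchor*, a width $0<\sigma<1$, and a bound $B\ge\max(d,k)$. For a subspace $V$ with orthogonal projection $\pi_V$, put $T=\sigma\pi_V+\pi_{V^\perp}$.

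**Definition 1** *A window for $V$ is a nonempty set $W\subset S\setminus\{a\}$ whose rescaled points $\xi=T^{-1}(s-a)$ satisfy $|\xi|\le B$ and*
$$\frac1{|W|}\sum_{s\in W}h(\xi)^2\ge\frac{\|h\|^2}{B}\qquad\text{for every quadratic }h.$$
*In its starting table the mixing weights are equal, and every row puts $1-\sigma^2$ on $a$ and spreads $\sigma^2$ evenly over $W$.*

**Condition 1** *The quantities $|a|$ and $\frac1n\sum_i|s_i-a|^4$ and the condition number are at most $B$. For any $2k$ vectors we are given a subspace $V$ containing them and a window for $V$.*

In our applications a window is simply the set of observations in a ball or a cylinder.

To define a *step* from a table, form the residuals $r_{cj}=(\mathbf 1[y_j=c]-p(c|s_j))/n$. For each class write $\tilde x=\Sigma_c^{-1/2}(x-\mu_c)$, and put

$$\rho_c=\sum_jr_{cj},\qquad w_c=\sum_jr_{cj}\tilde s_j,\qquad G_c=\tfrac12\sum_jr_{cj}(\tilde s_j\tilde s_j^t-I),$$

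$$\psi_c(x)=w_c\cdot\tilde x+\tilde x^tG_c\tilde x-\operatorname{tr}G_c,\qquad 
\Lambda^2=\sum_c\Bigl(\sigma^2\sum_i\gamma_{ci}\psi_c(s_i)^2+\sigma^{-2}\rho_c^2\Bigr).$$

The step is

$$\gamma_{ci}\leftarrow\gamma_{ci}\bigl(1+\epsilon\sigma^2\psi_c(s_i)\bigr),\qquad m_c\leftarrow m_c\,e^{\epsilon\rho_c/\sigma^2}, \tag{3}$$

after which the $m_c$ are normalized. Here $\epsilon$ is the largest of $1,\frac12,\frac14,\dots$ that keeps the positive weights positive and raises $L$ by at least $\epsilon\Lambda^2/2$. Each trial of $\epsilon$ has the same order of cost as an EM iteration. The update is in the tradition of [1, 9], and $\psi_c$ is the residual smoothed by the Fisher kernel [13].

By Eq. 1 we have $\sum_i\gamma_{ci}\psi_c(s_i)=0$, so the rows keep their sums. In the coordinates $\tilde x$, a change $\dot\gamma$ of a row moves its mean by $\dot\mu=\sum\dot\gamma_i\tilde s_i$ and its covariance by $\dot\Sigma=\sum\dot\gamma_i(\tilde s_i\tilde s_i^t-I)$, to first order. It therefore changes $L$ by $w_c\cdot\dot\mu+\operatorname{tr}(G_c\dot\Sigma)=\sum\dot\gamma_i\psi_c(s_i)$. Also $\partial L/\partial\log m_c=\rho_c$. So the derivative of $L$ along Eq. 3 at $\epsilon=0$ is $\Lambda^2$.

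A *pass* begins at the starting table of a window and takes steps until $\Lambda\le\sigma^{-1/2}$. The algorithm is:

1. Let the current table be any starting table.
2. From the current table compute the $2k$ vectors $\Sigma_c^{-1}(\mu_c-a)$ and $\sum_jr_{cj}(s_j-a)$. Run a pass in the window given for them. If its result improves $L$ by at least $\sigma^{1/2}$, make it the current table and repeat this stage.
3. Otherwise, apply steps to the current table indefinitely.

For the analysis, $P$ denotes a power of $B$ with an absolute exponent that may change from line to line. We assume $\sigma\le B^{-C_0}$, where $C_0$ is large compared with these exponents. Translate $a$ to the origin, which changes norms of quadratics by a factor at most $P$. The fourth moment bound shows that the gradient and Hessian of $L$ have norm at most $P$ everywhere.

Write the part of row $c$ on $W$ as $\sigma^2\nu_c$. The *displacement* of a table is the largest $\ell_1$ distance of a $\nu_c$ from the uniform vector. Since $|h(\xi)|\le P\|h\|$ on $W$, there is $D_0=1/P\le1$ such that displacement at most $D_0$ implies

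$$\sum_{i}\nu_{ci}h(\xi_i)^2\ge\|h\|^2/(2B)\qquad\text{for every quadratic }h. \tag{4}$$

Let $\Pi$ be the orthogonal projection onto the classifiers with $\nabla f_c(0)\in V$ for all $c$. Linear forms are orthogonal to even polynomials, so $\Pi$ simply applies $\pi_V$ to the linear terms.

**Proposition 1** *Let a table have classifier $f$ and displacement $D\le D_0/2$. Then:*

1. $\|f-\Pi f\|\le PD$.
2. $\|\nabla L(f)\|\le P\Lambda$ *and* $\|\Pi\nabla L(f)\|\le P\sigma\Lambda$.
3. *The next step has $\epsilon\ge\sigma^{10}/P$. If $\Lambda>0$ and the step raises $L$ by $\Delta$, it moves each $\nu_c$ by at most $3\Delta/\Lambda$ in $\ell_1$.*

**proof:** Put $u_c=\sum\nu_{ci}\xi_i$, $U_c=\sum\nu_{ci}\xi_i\xi_i^t$ and $R_c=U_c-\sigma^2u_cu_c^t$. At displacement at most $D_0$ these have norm at most $P$, and $R_c\succeq I/(4B)$ by Eq. 4. In the coordinates $\xi$, component $c$ has mean $\sigma^2u_c$ and covariance $\sigma^2R_c$. Up to a common constant,

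$$\log(m_cN_c)=-\frac{\xi^tR_c^{-1}\xi}{2\sigma^2}+\xi^tR_c^{-1}u_c-\frac{\sigma^2}2u_c^tR_c^{-1}u_c-\frac12\log\det R_c+\log m_c. \tag{5}$$

The $V^\perp$ part of its linear term is $\pi_{V^\perp}R_c^{-1}u_c$. This is $P$-Lipschitz in $\nu_c$ and is the same for all $c$ in the starting table, which proves part 1.

For part 2, expanding a quadratic $h$ in $1$, $\tilde x$ and $\tilde x\tilde x^t-I$ gives

$$\sum_jr_{cj}h(s_j)=\rho_c\,E_{N_c}h+\operatorname{Cov}_{N_c}(\psi_c,h). \tag{6}$$

Under any normal law,
$$\operatorname{Var}h=\nabla h(\mu)^t\Sigma\nabla h(\mu)+\tfrac12\operatorname{tr}\bigl((\Sigma\nabla^2h)^2\bigr).$$
Let $\|\psi_c\|_\xi$ be the norm of $\psi_c$ as a polynomial in $\xi$. Eq. 4 gives $\sigma^2\|\psi_c\|_\xi\le P\Lambda$, so
$$\operatorname{Var}_{N_c}\psi_c\le P\sigma^2\|\psi_c\|_\xi^2\le P\Lambda^2/\sigma^2.$$
In the original coordinates $\Sigma_c=\sigma^2TR_cT$ and $|\mu_c|\le P\sigma^2$. Hence for $\|h\|\le1$,
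$$|E_{N_c}h|\le P,\qquad \operatorname{Var}_{N_c}h\le P\sigma^2|T\nabla h(0)|^2+P\sigma^4.$$
This variance is at most $P\sigma^2$, and at most $P\sigma^4$ when $\nabla h(0)\in V$. Since $|\rho_c|\le\sigma\Lambda$, part 2 follows from Eq. 6 and the Cauchy–Schwarz inequality.

For part 3, the vector $\nu_c$ has mass at most 2, so the step moves it by
$$\epsilon\sigma^2\sum_i\nu_{ci}|\psi_c(s_i)|\le\sqrt2\,\epsilon\Lambda\le3\Delta/\Lambda.$$
As $\epsilon$ varies, $u_c$, $U_c$ and the unnormalized $\log m_c$ move linearly with speed at most $P\Lambda/\sigma$. By Eq. 5 and $\|T^{-1}\|\le1/\sigma$, the first two derivatives of $f$ in these variables are at most $P\sigma^{-4}$. So while the displacement is at most $D_0$,
$$|dL/d\epsilon|\le P\sigma^{-5}\Lambda,\qquad|d^2L/d\epsilon^2|\le P\sigma^{-10}\Lambda^2.$$
The first bound, taken at $\epsilon=0$, gives $\Lambda\le P\sigma^{-5}$. We also have $\sigma^2|\psi_c|\le P\Lambda$ on $W\cup\{a\}$. Thus every $\epsilon\le\sigma^{10}/P$ keeps the weights positive and the displacement at most $D_0$, and by Taylor's theorem gains at least $\epsilon\Lambda^2/2$. □

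**Theorem 1** *There is an absolute constant $C_0$ such that the following holds under condition 1 whenever $\sigma\le B^{-C_0}$. The objective of the current table never decreases, and the current table converges to a table that expresses the global optimum $f^*$. For $0<\tau\le\frac12$, the objective is within $\tau$ of its maximum after at most $\sigma^{-11}\log(1/\tau)$ steps in all.*

**proof:** Monotonicity holds by construction. Write $\mathcal E(f)=L(f^*)-L(f)$. On the set $\{L\ge-\log k\}$, which contains $0$, Eq. 2 gives $\|f\|\le P$. Concavity gives $\mathcal E(f)\le\|\nabla L(f)\|\,\|f-f^*\|$, so on this set

$$\mathcal E(f)\le P\|\nabla L(f)\|^2. \tag{7}$$

Consider a pass. Its total gain is at most $\log k$, and each of its steps has $\Lambda>\sigma^{-1/2}$. By part 3 of proposition 1 and induction, its displacement stays below $3\sigma^{1/2}\log k\le D_0/4$, and it ends within $P\sigma^{-9}$ steps. Let $f'$ be its result. For every $g$ with $\Pi g=g$ and $L(g)\ge-\log k$, parts 1 and 2 give

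$$L(g)-L(f')\le\langle\nabla L(f'),g-\Pi f'\rangle+\langle\nabla L(f'),\Pi f'-f'\rangle\le P\sigma^{1/2}. \tag{8}$$

Now let $f$ be the current classifier in stage 2. Its linear terms are combinations of the vectors $\Sigma_c^{-1}\mu_c$, and those of $\nabla L(f)$ are the vectors $\sum_jr_{cj}s_j$. So the projection $\Pi$ of the new window fixes $g=f+\nabla L(f)/P$. The Hessian bound and Eq. 7 give $L(g)\ge L(f)+\mathcal E(f)/P$. By Eq. 8,
$$L(f')-L(f)\ge\mathcal E(f)/P-P\sigma^{1/2}.$$
Stage 2 ends within $1+\sigma^{-1/2}\log k$ passes, and when it ends this inequality yields $\mathcal E(f)\le P\sigma^{1/2}$.

In stage 3 we use the path length argument familiar from gradient methods [18] and from lazy training [5]. As long as the displacement is at most $D_0/2$, part 2 and Eq. 7 give $\Lambda\ge\sqrt{\mathcal E}/P$. A step that lowers $\mathcal E$ to $\mathcal E'$ therefore moves each $\nu_c$ by at most
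$$P(\mathcal E-\mathcal E')/\sqrt{\mathcal E}\le2P(\sqrt{\mathcal E}-\sqrt{\mathcal E'}).$$
These bounds sum to at most $P\sigma^{1/4}\le D_0/4$. By induction the displacement never exceeds $D_0/2$, and every step has $\mathcal E'\le(1-\sigma^{10}/P)\mathcal E$. This gives the step count.

The increments of the unnormalized $\log m_c$ are at most $\epsilon\Lambda/\sigma$, which is summable by the same estimate. So the tables converge. The limit has nonsingular covariances by Eq. 4, and it expresses $f^*$ by continuity. □

**Corollary 1** *Let $(s_i,y_i)$ be independent and identically distributed. Suppose $s_i$ has a density and a finite fourth moment, and every label has positive conditional probability almost everywhere. Take $a=s_1$ and $V=\mathbb R^d$, and let $W$ consist of the other observations within distance $\sigma$ of $a$. Almost surely, for every sufficiently small $\sigma$, the conclusions of theorem 1 hold for all large $n$.*

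**proof:** We verify condition 1 with $B$ independent of $\sigma$ and $n$. The fourth moments converge. Almost surely $a$ is a Lebesgue point at which the density is positive. For small $\sigma$, the conditional law of $\xi$ in the window is then close in total variation to the uniform law on the unit ball. The law of large numbers gives the window inequality.

To bound the condition number, fix a ball $X$ of positive probability. Then
$$-L(f)\ge\frac1n\sum_{s_i\in X}\bigl(\max_cf_c(s_i)-f_{y_i}(s_i)\bigr).$$
The right side is positively homogeneous, and converges uniformly on $\|f\|=1$ to a positive continuous function. So $\{L\ge-\log k\}$ eventually lies in a fixed ball of classifiers. On that ball the observations in $X$ make $L$ strongly concave, uniformly for large $n$, which gives Eq. 2. □

## 3 A Sharp Threshold for Normal Observations

We now let $s_1,\dots,s_n$ be independent with law $\varphi$. *With high probability* means with probability tending to one as $d\to\infty$, with $k$ and a margin $0<\delta<1/(2e)$ fixed. Constants $C$ may depend on $k$ and $\delta$.

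The threshold has a geometric meaning. At $n=e^{d/(2e)}$ the shortest observation has length about $\sqrt{d/e}$. This equals $\sqrt{2\log n}$, the distance beyond which a half-space is typically empty. So this is the size at which an anchor can first be surrounded by other observations. The constant $2e$ also occurs in the neighborliness of Gaussian polytopes [7].

We use three standard facts.

* **Sampling.** Intersections of three sets of the form $\{h\ge0\}$ or $\{h>0\}$, with $h$ quadratic, form a class of VC dimension $O(d^2)$. By the relative VC inequality [15], with probability at least $1-1/n$, every such set $A$ with $\varphi(A)\ge\theta:=Cd^2(\log n)/n$ contains between $n\varphi(A)/2$ and $2n\varphi(A)$ observations.
* **Anticoncentration** [3]. For every quadratic $h$, we have $\varphi\{|h|<\epsilon\|h\|\}\le C\sqrt\epsilon$.
* **Norms.** The quantity $(re^{1-r})^{d/2}$ bounds $\Pr(\chi^2_d\le rd)$ for $r<1$ and $\Pr(\chi_d^2\ge rd)$ for $r>1$. Call an observation *central* if $|s|^2\le d/e$. Multiplying the volume of this ball by the least density on it shows that an observation is central with probability at least $e^{-d/(2e)}/(C\sqrt d)$.

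We begin below the threshold.

**Proposition 2** *Let $n\le e^{(1/(2e)-\delta)d}$ and $\eta=\delta/4$. With high probability:*

1. *All distinct $a,b\in S$ satisfy $d/e\le|a|^2\le4d$ and $|a-b|^2\ge d/4$.*
2. *For each $a\in S$ there is a nonconstant affine function $u$ with $u(a)=0$, such that every $s\in S$ with $u(s)\neq0$ satisfies $\eta\le u(s)\le10$ and $a\cdot s\le(1-\eta)|a|^2$.*

**proof:** Part 1 follows from the norm bounds and a union bound. For a pair $a,b$, the vectors $m=(a+b)/2$ and $v=(b-a)/2$ are independent with law $N(0,I/2)$. Let $p$ be the point of the line $ab$ nearest the origin, which is the projection of $m$ on $v^\perp$. Given $v$, the point $p$ is independent of $m\cdot v$, and $2|p|^2$ has law $\chi^2_{d-1}$. Another union bound gives $|p|^2\ge d/20$ for all pairs.

Say that $b\ne a$ *shadows* $a$ if $a\cdot b>(1-\eta)|a|^2$. This is the failure of Fisher separability studied in [10]. Given $a$, it has probability at most $e^{-(1-2\eta)|a|^2/2}$. Split $1-2\eta$ into the positive parts $(e-1)/2$ and $(3-e-4\eta)/2$, and use $Ee^{-(e-1)|a|^2/2}=e^{-d/2}$. The expected number of noncentral observations with two shadows is then at most
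$$n^3E\bigl[e^{-(1-2\eta)|a|^2};\,|a|^2\ge d/e\bigr]\le n^3e^{-(3-4\eta)d/(2e)}\to0.$$

Call a pair *bad* if $|a|^2\le4d$, $b$ shadows $a$, and some third observation has $p\cdot s>(1-\eta)|p|^2$. The indicator of the first two events is at most
$$e^{a\cdot(b-a)+4\eta d}=e^{2m\cdot v-2|v|^2+4\eta d}.$$
Given such $a$ and $b$, the third event has probability at most
$$\min\bigl(1,\,ne^{-|p|^2/2+4\eta d}\bigr)\le n^{e-2}e^{-(e-2)|p|^2/2+4\eta d},$$
because $0<e-2<1$. Now
$$Ee^{2m\cdot v-2|v|^2}=Ee^{-|v|^2}=2^{-d/2},\qquad Ee^{-(e-2)|p|^2/2}=(e/2)^{-(d-1)/2}.$$
By the independence noted above, the expected number of bad pairs is at most
$$2n^ee^{-d/2+8\eta d}\le2e^{-(e-2)\delta d}\to0.$$

If $a$ has no shadow, take $u(x)=1-a\cdot x/|a|^2$. If it has the single shadow $b$, take $u(x)=1-p\cdot x/|p|^2$, which vanishes at both $a$ and $b$. In both cases $u\le1+2\sqrt{20}<10$ on $S$. □

**Proposition 3** *There is $\zeta>0$, depending only on $\eta$, with the following property. Put $\lambda=\zeta^{-2}$. If $d$ is large and $S$ satisfies the conclusions of proposition 2, then no table has*
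$$\log(N_1/N_2)=-\lambda\bigl(\tfrac12x^tAx-g\cdot x\bigr)+\text{const}\qquad\text{with }\|A-I\|_{\rm op}\le\zeta,\ |g|\le\zeta\sqrt d.$$

**proof:** Suppose one does. Let $E_c$ and $\operatorname{Var}_c$ refer to the distribution $\gamma_c$ on $S$. Comparing Hessians, and comparing gradients at $\mu_1$, gives
$$\Sigma_1^{-1}=\Sigma_2^{-1}+\lambda A,\qquad\mu_2-\mu_1=\lambda\Sigma_2w,\qquad\text{where }w=A\mu_1-g.$$
In particular $\Sigma_1\preceq\Sigma_2$ and $E_1|x-\mu_1|^2=\operatorname{tr}\Sigma_1\le2\zeta^2d$. So some observation $a$ has $|a-\mu_1|^2\le2\zeta^2d$. For small $\zeta$ all other observations are at distance at least $\sqrt d/4$ from $\mu_1$, and hence $a$ carries at least half of row 1. Also $|w-a|=O(\zeta\sqrt d)$.

Let $u$ be the function that proposition 2 assigns to $a$, and put $\ell(x)=1+\lambda w\cdot(\mu_2-x)$. We have $w\cdot(\mu_2-\mu_1)\ge0$. So at every observation with $u(s)\ne0$,
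$$\ell(s)\ge\lambda w\cdot(\mu_1-s)\ge\lambda\bigl(a\cdot(a-s)-O(\zeta d)\bigr)\ge\lambda\eta d/3,$$
provided $\zeta$ is small. Therefore
$$E_1u=u(\mu_2)-\lambda w^t\Sigma_2\nabla u=E_2[\ell u]\ge\frac{\lambda\eta d}3E_2u.$$
On the other hand, $u(a)=0$ and $a$ carries half of row 1, so
$$\frac\eta2E_1u\le\frac12E_1u^2\le\operatorname{Var}_1u\le\operatorname{Var}_2u\le10E_2u.$$
Since $\Sigma_2$ is nonsingular, $E_2u>0$. The two displays give $\lambda\eta^2d\le60$, which is false for large $d$. □

Let $f^\circ$ be the classifier in which class 1 has log-odds $\lambda(d-|x|^2)/2$ against each other class. The *spherical labeling* draws each $y_i$ independently from $p_{f^\circ}(\cdot|s_i)$.

**Theorem 2** *Fix $k\ge2$ and $0<\delta<1/(2e)$.*

1. *There is $c_0>0$ such that, if $n\ge e^{(1/(2e)+\delta)d}$, the following holds with high probability. For every labeling with condition number at most $Q\le e^{c_0d}$, the algorithm of section 2, with $\sigma=(d^3Q)^{-C_0}$ and the anchor and windows given below, converges to the global optimum. It is within $\tau$ of the maximum after $(dQ)^{O(1)}\log(1/\tau)$ steps.*
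2. *If $n\ge d^{20}$, the spherical labeling has condition number at most $d^{13}$ with high probability. If also $n\le e^{(1/(2e)-\delta)d}$, then with high probability every expressible classifier satisfies $\|f-f^*\|\ge1/C$ and $L(f)\le L(f^*)-d^{-7}$.*

**proof:** For part 1 we verify condition 1 with $B=d^3Q$. With high probability there is a central observation, which we take as anchor, and the moment bound holds by Markov's inequality. Given $2k$ vectors, let $V$ be spanned by them and $a$. Let $W$ consist of the observations other than $a$ in the cylinder
$$Z=\{x:\ |\pi_V(x-a)|\le\sigma,\ |\pi_{V^\perp}x|\le2\sqrt d\}.$$
Then $|\xi|\le B$ on $W$. Since $\sigma|a|\le1$, the factor of $\varphi$ along $V$ varies by a bounded ratio on $Z$. Hence
$$\varphi(Z)\ge\sigma^{2k+1}e^{-d/(2e)}/C,$$
and the conditional law of $\xi$ given $Z$ has density at most $C\varphi$. With $c_0=\delta/(2C_0(2k+1))$ we have $\varphi(Z)\ge4\theta$ for large $d$.

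By anticoncentration, any quadratic $h$ has $|h(\xi)|\ge\|h\|/C$ on half of $Z$ by measure, and with a fixed sign on a quarter. By the sampling fact, this subset contains a sixteenth of the observations in $Z$. The number of these tends to infinity, so omitting $a$ is harmless. Thus $W$ is a window, simultaneously for all $V$ and $Q$, and theorem 1 applies.

For part 2, consider the shell $H=\{\,\bigl||x|^2-d\bigr|\le1\}$, which has measure at least $1/(C\sqrt d)$. On $H$ every quadratic satisfies $|h(x)|\le Cd\|h\|$. So if $\|f-f^\circ\|\le2/d$, all class probabilities on $H$ are at least $1/C$. For every classifier $g$ we then have
$$-\nabla^2L(f)[g,g]\ge\frac1{Cn}\sum_{s_i\in H}\sum_cg_c(s_i)^2.$$
Anticoncentration with $\epsilon=d^{-2}$ gives $E_\varphi[h^2\mathbf 1_H]\ge d^{-9/2}\|h\|^2/C$. In an orthonormal basis, the empirical version of this quadratic form has $O(d^4)$ entries, each of variance $O(1/n)$. So with high probability $-\nabla^2L\succeq d^{-5}I$ on the ball $\|f-f^\circ\|\le2/d$.

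The gradient $\nabla L(f^\circ)$ is an average of independent terms of mean zero, and its expected squared norm is $O(d^2/n)$. By concavity, with high probability $f^*$ exists and lies within $1/d$ of $f^\circ$. Moreover, every $f$ at distance $r$ from $f^*$ satisfies

$$L(f^*)-L(f)\ge\tfrac12d^{-5}\min(r^2,r/d). \tag{9}$$

If $L(f)\ge-\log k$, this forces $r\le Cd^6$, and Eq. 2 follows with $Q=d^{13}$. Below the threshold, proposition 3 places every expressible classifier at distance at least $1/C$ from $f^\circ$, and hence from $f^*$. Eq. 9 completes the proof. □

Part 2 bounds every table, so it applies to every algorithm that returns one, whatever its update rule or running time.

## 4 The Universality of Strict Emphasis for Two Classes

A two-class classifier is determined by its log-odds, a single quadratic $q$. The mixing weights supply the constant term, so we need rows with $\log(N_1/N_2)=q+\text{const}$. We place both components along a chord between two observations on which $q$ is monotone. This handles all multiples of $q$ at once.

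Let $z(x)$ be a vector whose entries form a basis of the affine functions, and let $\mathcal K$ be the convex cone generated by the matrices $z(s)z(s)^t$ for $s\in S$. A row with moment matrix $M=\sum\gamma_iz(s_i)z(s_i)^t$ has

$$\log N(x)=\text{const}-\tfrac12z(x)^tM^{-1}z(x). \tag{10}$$

This follows from block inversion when $z=(1,x)$, and it is independent of the basis.

**Definition 2** *A distribution is interior if its moment matrix $E\,zz^t$ lies in the interior of $\mathcal K$.*

By separation, a distribution fails to be interior exactly when some nonzero quadratic is nonnegative on $S$ and has nonpositive mean.

**Proposition 4** *Let $a,b\in S$ and $v=b-a$. Suppose $\nabla q(a)\cdot v$ and $\nabla q(b)\cdot v$ are nonzero and have the same sign, and put*
$$g_a=\frac{\nabla q(a)}{\nabla q(a)\cdot v},\qquad g_b=\frac{\nabla q(b)}{\nabla q(b)\cdot v}.$$
*Suppose some interior distribution, with $U=E(x-a)(x-a)^t$, satisfies*

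$$E(x-a)=Ug_a,\qquad Ug_b\in\mathbb Rv. \tag{11}$$

*Then $q$ is expressible.*

**proof:** Exchanging the classes if necessary, assume that $A_1=-\nabla q(a)\cdot v$ and $A_2=-\nabla q(b)\cdot v$ are positive. Take the basis $z=(z_1,z_2,u)$, where
$$z_1=1-g_a\cdot(x-a),\qquad z_2=g_b\cdot(x-a),$$
and $u$ lists the $d-1$ coordinates of $x-a$ orthogonal to $v$. Then $z(a)$ and $z(b)$ are the first two coordinate vectors, and $1=z_1+z_2+p\cdot u$ for some $p$. The gradient of $q-\frac12A_1z_1^2+\frac12A_2z_2^2$ vanishes at both $a$ and $b$, so for some symmetric $D$,

$$q=\text{const}+\tfrac12\bigl(A_1z_1^2-A_2z_2^2+u^tDu\bigr). \tag{12}$$

Eq. 11 gives $E[z_1(x-a)]=0$ and $E[z_2u]=0$. The interior distribution therefore has a block diagonal moment matrix $\operatorname{diag}(\alpha_0,\beta_0,U_0)$, which is positive definite.

For small $\epsilon>0$ and a parameter $\beta_1$, define $M_c=\operatorname{diag}(\alpha_c,\beta_c,U_c)$ by
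$$U_1=\epsilon U_0,\qquad\alpha_1=1-\beta_1-p^tU_1p,$$
$$U_2=(U_1^{-1}+D)^{-1},\qquad\alpha_2=\frac{\alpha_1}{1+A_1\alpha_1},\qquad\beta_2=\frac{\beta_1}{1-A_2\beta_1}.$$
Then $M_2^{-1}-M_1^{-1}=\operatorname{diag}(A_1,-A_2,D)$. By Eqs. 10 and 12, it suffices to realize $M_1$ and $M_2$ by rows.

Any weights that realize $M_c$ have sum $\alpha_c+\beta_c+p^tU_cp$, which equals 1 for $c=1$. Consider this sum for $c=2$ in the limit $\epsilon=0$. It is less than 1 for $\beta_1$ near $0$, and greater than 1 for $\beta_1$ just below $\min(1,1/A_2)$. Fix one value of each kind. For all small $\epsilon$, some $\beta_1$ between them makes the sum exactly 1, and all $\alpha_c,\beta_c$ stay bounded away from zero. Finally,
$$M_c=\operatorname{diag}(\alpha_c-\epsilon\alpha_0,\ \beta_c-\epsilon\beta_0,\ 0)+\epsilon\operatorname{diag}(\alpha_0,\ \beta_0,\ U_c/\epsilon).$$
The first term is realized by positive weights on $a$ and $b$. The second lies in $\mathcal K$ for small $\epsilon$, because $U_c/\epsilon\to U_0$. □

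There is an explicit solution of Eq. 11. Let $V$ be a subspace containing $v$, $g_a$ and $g_b$, let hats denote unit vectors, and put

$$U=\sigma^2\bigl(\pi_V+\hat v\hat v^t-\hat g_b\hat g_b^t\bigr)+\pi_{V^\perp},\qquad\mu=a+Ug_a,\qquad\Sigma=U-Ug_ag_a^tU. \tag{13}$$

With $\kappa=\hat v\cdot\hat g_b=1/(|v||g_b|)$ we have $U\hat g_b=\sigma^2\kappa\hat v$. On $V$ the matrix $U$ is positive definite, with norm at most $2\sigma^2$ and determinant $\sigma^{2\dim V}\kappa^2$. If $2\sigma|g_a|\le1$ then $g_a^tUg_a\le\frac12$, so $\Sigma$ is positive definite and $\det\Sigma\ge\frac12\det U$. Any distribution with mean $\mu$ and covariance $\Sigma$ satisfies Eq. 11.

**Theorem 3** *Let $k=2$.*

1. *For each $d$ there is $\epsilon_d>0$ such that $S$ is universal whenever every point of some ball of radius $r$ is within $\epsilon_dr$ of $S$. In particular, an independent sample from any density is almost surely universal for all large $n$.*
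2. *With high probability, a standard normal sample is universal if $n\ge d^{12}e^{d/(2e)}$, and is not universal if $n\le e^{(1/(2e)-\delta)d}$.*

**proof:** Constant log-odds are expressed by equal rows, so we consider only nonconstant $q$.

Suppose the first assertion fails. Universality is affine invariant, so there are sets $S_j$ that become dense in the unit ball, and quadratics $q_j$ not expressible on them. The hypotheses of proposition 4 are unaffected by rescaling $q$ or adding a constant. After such normalization, a subsequence of the $q_j$ converges to a nonconstant $q$.

Choose $a$ in the open ball with $\nabla q(a)\ne0$, and let $b-a$ be a small multiple of $\nabla q(a)$. The sign condition then holds. In Eq. 13 take $V=\mathbb R^d$, with $\sigma$ so small that the solid ellipsoid whose uniform law has mean $\mu$ and covariance $\Sigma$ lies inside the ball. By the separation criterion, the moment matrix of this law is interior to the cone generated by the ball. It is therefore interior to the cone generated by finitely many points of the ball, and this persists under small perturbations of the matrix and the points. Choose $a_j,b_j\in S_j$ tending to $a,b$. Since Eq. 13 is continuous, proposition 4 applies to $q_j$ for large $j$, a contradiction.

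For a distribution with a density, the support has positive Lebesgue measure. It is therefore $\epsilon_dr/2$-dense in a small ball of radius $r$ about one of its density points. The sample almost surely becomes dense in the support, which completes part 1.

The negative half of part 2 follows from propositions 2 and 3. For the positive half, note that $\theta\le Cd^{-9}e^{-d/(2e)}$. With high probability the sampling fact holds and there are $d+1$ affinely independent central observations. We show that every nonconstant $q$ is then expressible. Some central observation $a$ has $\nabla q(a)\neq0$. Put $H=\nabla^2q$.

*Finding the chord.* Consider the vectors $v$ with
$$|\nabla q(a)\cdot v|\ge|\nabla q(a)|/d,\qquad|v^tHv|\ge\|H\|_{\rm op}/d^2,\qquad|v|\le d,\qquad|a\cdot v|\le1.$$
The first three conditions fail on a set of $\varphi$-measure $O(1/d)$, and the last holds on a set of measure at least $1/(C\sqrt d)$. So these vectors form a symmetric set of measure at least $1/(C\sqrt d)$. The function $\nabla q(a)\cdot v$ is odd and $v^tHv$ is even. Hence for some sign $\iota$, at least a quarter of the set satisfies

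$$\iota\nabla q(a)\cdot v\ge|\nabla q(a)|/d,\qquad\iota\,v^tHv\ge\|H\|_{\rm op}/d^2,\qquad|v|\le d. \tag{14}$$

When $|a\cdot v|\le1$ we have $\varphi(a+v)\ge e^{-1-d/(2e)}\varphi(v)$. So the points $a+v$ that satisfy Eq. 14 have measure greater than $\theta$, and include an observation $b$. Since $\nabla q(b)=\nabla q(a)+Hv$, the sign condition holds, and
$$|g_a|\le d,\qquad|g_b|\le d^3,\qquad\kappa\ge d^{-4}.$$

*Finding the interior distribution.* In Eq. 13 take $V=\operatorname{span}(a,v,g_a,g_b)$ and $\sigma=1/(2d)$. Let $N$ be the normal law with mean $\mu$ and covariance $\Sigma$. It is the product of a standard normal law on $V^\perp$ and a normal law on $V$. The latter has covariance at most $I/d$, with determinant at least $d^{-16}/C$, and $|\mu-a|\le1/d$. Therefore
$$\frac{N(x)}{\varphi(x)}\le Cd^8\exp\frac{|\mu|^2}{2(1-1/d)}\le Cd^8e^{d/(2e)}.$$

If $N$ is not interior, some nonzero quadratic $h$ is nonnegative on $S$ and has $E_Nh\le0$. Such an $h$ is nonconstant. The centered quadratic $X=h-E_Nh$ satisfies $EX^4\le15(EX^2)^2$, as one checks by diagonalizing it. Hölder's inequality gives $(E|X|)^2\ge EX^2/15$, and then the Cauchy–Schwarz inequality gives $N\{X<0\}\ge1/60$. Hence
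$$\varphi\{h<0\}\ge d^{-8}e^{-d/(2e)}/C>\theta.$$
So $h$ is negative at some observation, a contradiction. Thus $N$ is interior, and proposition 4 applies. □

Theorem 3 of [19] asserts, without restriction on $k$, that no dataset is universal. Its proof moves one of the unknown means to the origin and then prescribes the target's value of $\Sigma_i^{-1}\mu_i-\Sigma_j^{-1}\mu_j$. That difference depends on the origin when the covariances differ, so the target would have to depend on the table it is meant to defeat. The assertion is false for $k=2$. We next prove it for $k\ge3$ by another argument.

## 5 The Limitations of Strict Emphasis for Three Classes

A narrow component must sit close to an observation. For three components, this imposes a linear constraint on the classifier.

**Proposition 5** *For every finite $S$ there is a constant $B_S$ such that, if $N$ is induced by a row and $a$ is a heaviest observation of that row, then $|\nabla\log N(a)|\le B_S$.*

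**proof:** Take $z=(1,x)$. By Eq. 10 it suffices to bound $M^{-1}z(a)$. The vector $\gamma_aM^{-1}z(a)$ is the $\gamma$-weighted least squares solution $w$ of the equations $z(s)\cdot w=\mathbf 1[s=a]$, $s\in S$. A weighted least squares solution of full rank is a convex combination of the solutions of the nonsingular square subsystems [2]. There are finitely many of these, they do not depend on $\gamma$, and $\gamma_a\ge1/n$. □

**Theorem 4** *Let $k\ge3$ and let $S$ be any finite set. The expressible classifiers lie within a bounded distance of a union of at most $n^3$ hyperplanes through the origin. In particular, for almost every classifier, no sufficiently large multiple of it is expressible.*

**proof:** Let $a_1,a_2,a_3$ be heaviest observations of the first three rows, and define
$$\Gamma(f)=\nabla f_1(a_1)\cdot(a_2-a_3)+\nabla f_2(a_2)\cdot(a_3-a_1)+\nabla f_3(a_3)\cdot(a_1-a_2).$$
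Adding a common quadratic to all the $f_c$ leaves $\Gamma$ unchanged. Its linear part contributes nothing because the three differences sum to zero, and its quadratic part contributes nothing because its Hessian is symmetric. We may therefore evaluate $\Gamma$ on the functions $\log N_c$, and proposition 5 gives $|\Gamma(f)|\le3B_S\operatorname{diam}S$.

The functional $\Gamma$ is nonzero unless $a_1=a_2=a_3$. In that case use instead the first coordinate of $\nabla(f_1-f_2)(a_1)$, which is at most $2B_S$ in absolute value. There are $n^3$ triples. □

Ristad and Yianilos conjectured in section 4 of [19] that, when $n=d(d+3)/2$, strict emphasis can match any class probabilities at the observations themselves, also for $d>1$ and $k>2$.

**Corollary 2** *This conjecture fails for every $d\ge2$, every $k>n=d(d+3)/2$, and almost every $S$ of size $n$.*

**proof:** For almost every $S$, the quadratics that vanish on $S$ are the multiples of a single quadratic $h_0$. Choose $w$ that is not a multiple of any $\nabla h_0(s)$ with $s\in S$, and consider the target $p(c|x)\propto e^{\lambda c\,w\cdot x}$.

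Suppose a table matches it on $S$. Since $k>n$, two rows $c\ne c'$ share a heaviest observation $a$. Their log-odds must equal $\lambda(c-c')\,w\cdot x+\beta h_0(x)$ for some $\beta$. Proposition 5 gives
$$|\lambda(c-c')w+\beta\nabla h_0(a)|\le2B_S,$$
which is impossible for large $\lambda$. □

## 6 Concluding Remarks

Reweighting alone can solve the *a posteriori* problem, with no change to EM's M-step. Its cost is in data. For the spherical labeling, direct maximization over quadratics recovers the classifier from polynomially many observations, while strict emphasis needs $e^{d/(2e)+o(d)}$.

The exponents in theorem 1 have not been optimized, and the algorithm obtains its classifier as a difference of very narrow components. We therefore make no claim about its numerical merit. It also assumes that an optimum exists, which excludes separable data. As in [19], each class has one component. With several components per class, or with hidden Markov models, the objective is no longer concave and our argument for global convergence does not apply.

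The threshold for observations that are not normal remains open, as does the conjecture of corollary 2 for a small number of classes.

## References

[1] L. E. Baum and J. A. Eagon, *An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology*, Bull. AMS, 73 (1967), pp. 360–363.

[2] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[3] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[4] A. Chen and Y. Feng, *Reweighting for transfer classification: exact risk conversion and minimax adaptation*, arXiv:2611.08876, 2026.

[5] L. Chizat, E. Oyallon, and F. Bach, *On lazy training in differentiable programming*, NeurIPS, 2019.

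[6] A. P. Dempster, N. M. Laird, and D. B. Rubin, *Maximum likelihood from incomplete data via the EM algorithm*, J. Royal Statistical Society Ser. B, 39 (1977), pp. 1–38.

[7] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. AMS, 22 (2009), pp. 1–53.

[8] D. Edwards and S. L. Lauritzen, *The TM algorithm for maximising a conditional likelihood function*, Biometrika, 88 (2001), pp. 961–972.

[9] P. S. Gopalakrishnan, D. Kanevsky, A. Nádas, and D. Nahamoo, *An inequality for rational functions with applications to some statistical estimation problems*, IEEE Trans. Information Theory, 37 (1991), pp. 107–113.

[10] B. Grechuk, A. N. Gorban, and I. Y. Tyukin, *General stochastic separation theorems with optimal bounds*, arXiv:2010.05241, 2020.

[11] G. Heigold, H. Ney, and R. Schlüter, *Investigations on an EM-style optimization algorithm for discriminative training of HMMs*, IEEE Trans. Audio, Speech, and Language Processing, 21, no. 12 (2013).

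[12] A. Ivanova and P. Ablin, *A challenge in reweighting data with bilevel optimization*, arXiv:2310.17386, 2023.

[13] T. Jaakkola and D. Haussler, *Exploiting generative models in discriminative classifiers*, NIPS 11, 1999.

[14] T. Jebara and A. Pentland, *Maximum conditional likelihood via bound maximization and the CEM algorithm*, NIPS 11, 1999.

[15] Y. Li, P. M. Long, and A. Srinivasan, *Improved bounds on the sample complexity of learning*, J. Computer and System Sciences, 62 (2001), pp. 516–527.

[16] Y. Normandin, *Hidden Markov Models, Maximum Mutual Information Estimation, and the Speech Recognition Problem*, PhD thesis, McGill University, 1991.

[17] A. Pérez, C. Echegoyen, and G. Santafé, *Risk-based calibration for generative classifiers*, arXiv:2409.03542, 2024.

[18] B. T. Polyak, *Gradient methods for the minimisation of functionals*, USSR Comput. Math. and Math. Phys., 3 (1963), pp. 864–878.

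[19] E. S. Ristad and P. N. Yianilos, *Towards EM-style algorithms for a posteriori optimization of normal mixtures*, manuscript, November 1997.

[20] J. Su, H. Zhang, C. X. Ling, and S. Matwin, *Discriminative parameter learning for Bayesian networks*, ICML, 2008.
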